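\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Asymptotic law of the likelihood ratio for deep perceptrons with redundant units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian regression by tanh perceptrons of any depth, when the fitted network is wider than the true one. The parameters only have to lie in a box, so units may vanish, merge or cancel each other. If any two consecutive layers contain at most two redundant units in total, the likelihood ratio statistic converges to the supremum of an explicit $\chi^2$ field. The number two is optimal: with three redundant units the limit can be strictly larger. With one hidden layer, six inputs and fourteen redundant units, it is strictly larger for every true network. For arbitrary widths, the limit lies between two explicit suprema and has the tail of Wilks's $\chi^2$ law up to constant factors. The parametric bootstrap gives a test of the architecture with exact asymptotic level.
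\end{abstract}

\section{Introduction}
To choose the size of a multilayer perceptron (MLP), one compares the likelihoods of nested networks. Wilks's theorem does not apply, because a network with redundant units represents the true function in many ways and has a singular Fisher information. Fukumizu \cite{F03} showed that the likelihood ratio (LR) diverges when the weights are unbounded. For bounded weights and one hidden layer, Rynkiewicz \cite{R10} obtained an explicit limit from a second order expansion and the theory of Liu and Shao \cite{LS}; see also \cite{R13}. In \cite{R10} the weights are kept away from zero, and cancellations such as $(a+c)\tanh h+c\tanh(-h)=a\tanh h$ are excluded by assumption. That paper notes that removing the lower bounds would call for an expansion of higher order.

Watanabe \cite{W} proved that a limit exists for analytic models with a compact parameter set. It is expressed through a resolution of singularities, which is not explicit for deep networks. For these networks identifiability is known (Fefferman \cite{Fe}, Vla\v ci\'c and B\"olcskei \cite{VB}). Grohs and Tr\"odler \cite{GT} recently extended Fukumizu's criterion \cite{F96} for a regular Fisher information to any depth, which settles the case without redundancy. To our knowledge, the limit has not been identified for deep networks with redundant units.

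There is a natural candidate, in the spirit of Davies \cite{D}. Attach the redundant units to the true network so that they have no effect, compute the score statistic, and maximize over their incoming weights. This ignores all the parameters at which a true unit is shared among several fitted units. We prove that the candidate is nevertheless correct at every depth, as long as two consecutive layers never hold more than two redundant units. We also prove that it can fail with three, and that it fails even for one hidden layer. The failure comes from clusters of units whose first two moments cancel. For all widths we show that doubling the number of attached units gives an upper bound, and we derive an asymptotically exact test.

Section 2 describes the model and Section 3 states the limit theorems. Section 4 applies them to the choice of the architecture. Section 5 establishes the property of the transfer function on which the proofs rest. The limit theorems are proved in the appendix.

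\section{The model}
We observe i.i.d.\ pairs $(X_i,Y_i)\in\R^d\times\R$ with
\[
Y_i=F_0(X_i)+\varepsilon_i .
\]
The noise is Gaussian, centered and independent of $X_i$. Its variance is known and normalized to one. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ under the law of $X_1$, and $|\cdot|$ for the Euclidean norm.

\subsection{The regression function}
Let $\phi=\tanh$, and put $[f]=f-f(0)$ for a function $f$ on $\R^d$. An architecture is a list of widths $k=(k_1,\dots,k_L)$ with $L\ge1$, completed by $k_0=d$ and $k_{L+1}=1$. Starting from $z_{0j}(x)=x_j$, the pre-activations and the outputs of the units are
\[
h_{\ell i}=b_{\ell i}+\sum_{j=1}^{k_{\ell-1}}w_{\ell ij}[z_{\ell-1,j}],\qquad z_{\ell i}=\phi(h_{\ell i}),
\]
and the MLP function is $F_\theta=h_{L+1,1}$. These are the usual networks, with the value of $h_{\ell i}$ at the origin taken as its bias. The parameter $\theta=(b,w)$ has dimension $p(k)=\sum_{\ell=1}^{L+1}k_\ell(k_{\ell-1}+1)$. We set
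\[
V_\ell(\theta)=\mathrm{span}(1,z_{\ell1},\dots,z_{\ell k_\ell}).
\]
A parameter is \emph{irreducible} if every hidden unit has a nonzero incoming weight and a nonzero outgoing weight, and no two units of a hidden layer have equal or opposite vectors $(b_{\ell i},w_{\ell i1},w_{\ell i2},\dots)$.

The true function is $F_0=F_{\theta^0}$, with architecture $k^0$. A superscript $0$ refers to this network. The fitted architecture is $k=k^0+m$, where $m_\ell\ge0$ is the number of redundant units in layer $\ell$. We put $m_0=m_{L+1}=0$.

\subsection{Parameterization of the model}
The parameter set is the box $\Theta_k=[-M,M]^{p(k)}$, with no other constraint. The LR statistic is
\[
2\lambda_n^k=\sum_{i=1}^n(Y_i-F_0(X_i))^2-\min_{\theta\in\Theta_k}\sum_{i=1}^n(Y_i-F_\theta(X_i))^2 .
\]

\paragraph{Silent units.}
Define $\Omega_m\subset\Theta_{k^0+m}$ as follows. The output and the first $k^0_\ell$ units of each layer form the true network, and they receive weight zero from the other units. The other units are called \emph{silent}. Their biases and incoming weights, including those from silent units of the previous layer, are arbitrary in $[-M,M]$. Thus $F_\omega=F_0$ for every $\omega\in\Omega_m$.

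The back-propagation factors of the true network are $\delta_{L+1,1}=1$ and
\[
\rho_{\ell i}=\sum_{i'}w^0_{\ell+1,i'i}\,\delta_{\ell+1,i'},\qquad \delta_{\ell i}=\rho_{\ell i}\,\phi'(h^0_{\ell i}).
\]
They solve the following recursion, in which the sum over $j$ is omitted for $\ell=1$:
\begin{equation}\label{bp}
e_{\ell i}=v_{\ell i}+\sum_{j}w^0_{\ell ij}\phi'(h^0_{\ell-1,j})e_{\ell-1,j}
\quad\Longrightarrow\quad e_{L+1,1}=\sum_{\ell,i}\delta_{\ell i}v_{\ell i}.
\end{equation}
Hence the partial derivatives of $F_\theta$ at $\omega\in\Omega_m$ span the space
\[
T_\omega=\sum_{\ell=1}^{L+1}\sum_{i=1}^{k^0_\ell}\delta_{\ell i}\,V_{\ell-1}(\omega).
\]
For $m=0$ this space is denoted by $T$.

\section{Asymptotic distribution of the LR statistic}
We make two assumptions throughout.
\begin{description}
\item[H-1:] $X_1$ has a density and finite moments of all orders.
\item[H-2:] $\theta^0$ is irreducible and lies in the interior of $\Theta_{k^0}$.
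\end{description}

Let $(W_S)_{S\in L^2}$ be the centered Gaussian process with covariance $\langle S,S'\rangle$. For a cone $\mathcal K\subset L^2$ put
\[
\Lambda(\mathcal K)=\sup_{S\in\mathcal K,\ \|S\|=1}\max(W_S,0)^2=\sup_{S\in\mathcal K}\left(2W_S-\|S\|^2\right),
\]
using a separable version of $W$. The variable $\chi^2(\omega)=\Lambda(T_\omega)$ is the limit of the score statistic at $\omega$. By Corollary \ref{imm}, for almost every $\omega$ it has a $\chi^2$ law with $p(k^0)+\sum_\ell m_\ell k^0_{\ell+1}$ degrees of freedom.

We compare two closed cones in $L^2$:
\begin{itemize}
\item $\cC_m$ is the set of limits of $(F_{\theta_n}-F_0)/\eta_n$, with $\theta_n\in\Theta_{k^0+m}$ and $\eta_n\downarrow0$;
\item $\cJ_m$ is the closure of $\bigcup_{\omega\in\Omega_m}T_\omega$, so that $\Lambda(\cJ_m)=\sup_{\omega\in\Omega_m}\chi^2(\omega)$.
\end{itemize}

\begin{theorem}\label{general}
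Let $k=k^0+m$ with $m$ arbitrary.
\begin{enumerate}
\item[(a)] $2\lambda_n^k$ converges in law to $\Lambda(\cC_m)$, which is finite.
\item[(b)] $\cC_m+T=\cC_m$. Hence $\Lambda(\cC_m)$ is the sum of the $\chi^2_{p(k^0)}$ variable $\Lambda(T)$ and the independent variable $\Lambda(\cC_m\cap T^\perp)$.
\item[(c)] With $m'_\ell=m_\ell+\min(m_\ell,k^0_\ell)$ we have $\cJ_m\subset\cC_m\subset\cJ_{m'}$. Hence
\[
\sup_{\omega\in\Omega_m}\chi^2(\omega)\le\Lambda(\cC_m)\le\sup_{\omega\in\Omega_{m'}}\chi^2(\omega).
\]
\item[(d)] The ratio $\PP(\Lambda(\cC_m)>u)/\PP(\chi^2_{p(k)}>u)$ stays between two positive constants for $u\ge0$.
\end{enumerate}
\end{theorem}

Part (a) is essentially due to Watanabe \cite{W}. We include a proof because the inputs may be unbounded. The main result identifies the limit and shows how far this identification extends.

\begin{theorem}\label{main}
(a) If $m_\ell+m_{\ell+1}\le2$ for $1\le\ell\le L$, then $\cC_m=\cJ_m$, and
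\[
2\lambda_n^k\ \longrightarrow\ \sup_{\omega\in\Omega_m}\chi^2(\omega)\quad\text{in law.}
\]
(b) In each of the following cases, $\Lambda(\cC_m)>\sup_{\omega\in\Omega_m}\chi^2(\omega)$ with positive probability, so the conclusion of (a) is false:
\begin{itemize}
\item $L=2$, $d=1$, $m=(0,3)$, and the first true layer consists of two units with the same incoming weight;
\item $L=1$, $d=6$, $m=14$, and the true network is arbitrary.
\end{itemize}
\end{theorem}

Part (a) covers the addition of one unit to every layer at once, and the addition of any two units anywhere.

For one hidden layer we can describe the whole cone at every width. Write $F_0=\beta^0+\sum_ia_i^0\phi(h_i^0)$. Let $\mathcal M_N(a)$ be the set of limits $(\mu_0,\dots,\mu_N)$ of
\[
\frac1\eta\Big(\sum_{j=1}^Na_j-a,\ \sum_{j=1}^Na_j\Delta_j,\ \dots,\ \sum_{j=1}^Na_j\Delta_j^N\Big)
\]
along sequences with $\eta\downarrow0$, $|a_j|\le M$, and affine functions $\Delta_j\to0$. This semialgebraic cone depends neither on $\phi$ nor on the law of the inputs.

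\begin{theorem}\label{shallow}
If $L=1$, then $\cC_m$ is the set of functions
\[
S+\sum_{i=1}^{k^0}\sum_{r=0}^{N_i}\frac{\phi^{(r)}(h_i^0)}{r!}\,\mu_{ir},\qquad S\in\cJ_s,\quad\mu_i\in\mathcal M_{N_i}(a_i^0),
\]
where $s\ge0$, $N_i\ge1$ and $s+\sum_iN_i=k$.
\end{theorem}

This is the higher order expansion anticipated in \cite{R10}. A true unit shared among $N$ fitted units contributes derivatives up to order $N$.

\section{Identification of the architecture}
To test $k^0$ against $k=k^0+m$, with $m\ne0$, one uses $D_n=2\lambda_n^k-2\lambda_n^{k^0}$, which does not involve $F_0$. Let $\hat F$ be a maximum likelihood fit in $\Theta_{k^0}$. Let $D_n^*$ be the same statistic computed from the pairs $(X_i,\hat F(X_i)+\varepsilon_i^*)$, with new standard Gaussian noise. Let $\hat p_n$ be the conditional probability, given the data, that $D_n^*\ge D_n$.

\begin{theorem}
For every depth and every $m\ne0$, $D_n$ converges in law to $\Lambda(\cC_m\cap T^\perp)$, and $\hat p_n$ converges in law to the uniform distribution on $[0,1]$.
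\end{theorem}

Tuvaandorj \cite{Tu} studies the bootstrap when the cone splits in this way, and treats one hidden unit added to a logit model. Theorem \ref{general}(b) supplies the splitting for all widths and depths.

\paragraph{Proof.}
We condition on the inputs, as in Section \ref{s:conv}. The convergence proved there is joint in $k$ and $k^0$, and $\cC_0=T$ by Theorem \ref{general}(c). Theorem \ref{general}(b) then gives the limit of $D_n$.

This limit has a continuous distribution function. Indeed, the supremum of a bounded separable centered Gaussian process with unit variance has no atom \cite[Theorem 2.1]{CCK}. Here the supremum is also nonnegative, because $\cC_m\cap T^\perp$ contains a line by Corollary \ref{imm}.

Let $F_n$ be any deterministic sequence of networks in $\Theta_{k^0}$ with $\sqrt n\|F_n-F_0\|$ bounded. Along a subsequence, $\sqrt n(F_n-F_0)\to\tau\in T$ in the sense of Section \ref{s:conv}. The log-likelihood ratio of $F_n$ to $F_0$ converges, jointly with $D_n$, to $W_\tau-\|\tau\|^2/2$. This variable is independent of $\Lambda(\cC_m\cap T^\perp)$. By Le Cam's third lemma, $D_n$ has the same limit under $F_n$ as under $F_0$. Since $\sqrt n\|\hat F-F_0\|$ is bounded in probability, the distribution function of $D_n^*$ converges uniformly, in probability, to that of the limit. \done

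\medskip
The depth can be selected too. Take a finite family of architectures, of any depths, that contains $k^0$. Let $\hat k$ maximize $\lambda_n^k-c_np(k)$, where $c_n\to\infty$ and $c_n/n\to0$.

\begin{corollary}
$\PP(\hat k=k^0)\to1$.
\end{corollary}

\paragraph{Proof.}
If $\Theta_k$ does not realize $F_0$, then (\ref{lr}) below gives $\lambda_n^k\le-cn$ with probability tending to one, for some $c>0$. If it does, then $k$ has $L$ hidden layers (Section \ref{s:sig}) and $k_\ell\ge k_\ell^0$ for all $\ell$ (Lemma \ref{mom}). In that case $\lambda_n^k$ is tight, and $p(k)>p(k^0)$ unless $k=k^0$. \done

\section{Linear independence for the sigmoidal transfer function}\label{s:sig}
For a given network, let $\cA_\ell$ be the real algebra generated by $1$ and the functions $z_{\ell'j}$ with $0\le\ell'\le\ell$.

\begin{proposition}\label{indep}
Consider any network and any hidden layer $\ell$. Let $H$ be a set of nonconstant pre-activations of this layer, no two of them equal or opposite. Then $1$ and the functions $\phi^{(r)}(h)$, for $h\in H$ and $r\ge0$, are linearly independent over $\cA_{\ell-1}$.
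\end{proposition}

For $\ell=1$ such statements are proved by locating poles \cite{F96,R10,Bi}. We reduce every layer to that argument by the following theorem of Ax \cite{Ax}, which has also been applied to attention networks in \cite{MB}.

\medskip\noindent
\emph{If $g_1,\dots,g_N$ are complex power series in $x_1,\dots,x_d$ without constant term, linearly independent over $\mathbb Q$, then $\mathbb C(g_1,\dots,g_N,e^{g_1},\dots,e^{g_N})$ has transcendence degree at least $N+\mathrm{rank}(\partial g_i/\partial x_j)$ over $\mathbb C$.}

\paragraph{Proof of the proposition.}
We use induction on $\ell$. Let $\Gamma_\ell$ be the additive group generated by the functions $2[h_{\ell j}]$, together with $x_1,\dots,x_d$ when $\ell=1$. It is free of finite rank. For $\ell\ge2$ we have $\Gamma_\ell\subset V_{\ell-1}$ and $\Gamma_1+\dots+\Gamma_{\ell-1}\subset\cA_{\ell-2}$. By the induction hypothesis a common element is constant, hence zero. So the sum $\Gamma_1+\dots+\Gamma_\ell$ is direct.

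Let $g_1,\dots,g_N$ be a union of bases of these groups. Their Jacobian has rank $d$. They lie in $\mathbb C(x,e^{g_1},\dots,e^{g_N})$, because $\phi(h)=1-2/(1+e^{2h})$. By Ax's theorem, $x_1,\dots,x_d,e^{g_1},\dots,e^{g_N}$ are algebraically independent. Therefore the exponentials $u_1,\dots,u_s$ of the basis of $\Gamma_\ell$ are independent indeterminates over the field
\[
K=\mathbb C\left(x,\ e^g:g\in\Gamma_1+\dots+\Gamma_{\ell-1}\right)\supset\cA_{\ell-1}.
\]

For $h\in H$ we have $e^{2h}=c_hu^{n_h}$, with $c_h>0$ and $n_h\in\mathbb Z^s\setminus\{0\}$. Moreover $\phi^{(r)}$ is a polynomial of degree $r+1$ in $\phi$. A linear relation over $\cA_{\ell-1}$ is thus an identity in $K(u)$. Substitute $u_i=y^{q_i}$, where $q\in\mathbb Z^s$ is such that $n\mapsto q\cdot n$ is injective on $\{0\}\cup\{\pm n_h\}$. After replacing some $h$ by $-h$, the integers $N_h=q\cdot n_h$ are positive and the pairs $(c_h,N_h)$ are distinct.

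Suppose that some $h$ occurs in the relation, and choose one with $N_h$ maximal. The number $y_*=c_h^{-1/N_h}e^{\mathrm i\pi/N_h}$ is a simple zero of $1+c_hy^{N_h}$. It is not a zero of $1+c_{h'}y^{N_{h'}}$ for any other $h'$ that occurs, as one sees by comparing arguments and then moduli. The highest derivative $\phi^{(r)}(h)$ that occurs has a pole of order $r+1$ at $y_*$, which nothing can cancel. This is a contradiction. \done

\medskip
We note two consequences. First, by induction on $\ell$, the pre-activations of a layer of an irreducible network are nonconstant and distinct up to sign, and $1,z_{\ell1},\dots,z_{\ell k_\ell}$ are linearly independent. In particular $F_0$ is not constant. Second, a nonconstant element of $V_\ell$ is never in $\cA_{\ell-1}$. Placing two networks side by side, we see that networks of different depths cannot compute the same nonconstant function.

\begin{corollary}\label{imm}
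Parameterize $\bigcup_{\omega\in\Omega_m}T_\omega$ by the $p(k)$ variables $(\omega,c)$:
\[
S(\omega,c)=\sum_{\ell,i}\delta_{\ell i}\Big(c_{\ell i0}+\sum_jc_{\ell ij}z_{\ell-1,j}(\omega)\Big).
\]
The differential of $S$ is injective at almost every point. In particular $\dim T=p(k^0)$, and $\dim T_\omega=p(k^0)+\sum_\ell m_\ell k^0_{\ell+1}$ for almost every $\omega$.
\end{corollary}

\paragraph{Proof.}
At almost every point, all entries of $c$ are nonzero, and the pre-activations of each layer are nonconstant and distinct up to sign. Denote by a dot the derivative along a vector of the kernel. By (\ref{bp}), $0=\dot S=e_{L+1,1}$, where $e_{\ell i}\in\cA_{\ell-1}$ and, omitting the index $\ell+1$ on $c$ and $w^0$,
\[
e_{\ell+1,i'}=\dot c_{i'0}+\sum_j\dot c_{i'j}z_{\ell j}+\sum_{i\le k^0_\ell}w^0_{i'i}\phi'(h_{\ell i})e_{\ell i}+\sum_{j>k^0_\ell}c_{i'j}\phi'(h_{\ell j})\dot h_{\ell j}.
\]
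The last two sums are absent for $\ell=0$. If all the $e_{\ell+1,i'}$ vanish, Proposition \ref{indep} shows that these $\dot c$, the $e_{\ell i}$ and the $\dot h_{\ell j}$ vanish. Descending through the layers gives $\dot c=0$ and $\dot h=0$. The independence of the outputs of each layer then gives $\dot\omega=0$. \done

\medskip
The case $m=0$ is the full rank theorem of \cite{GT}.

\section{Conclusion}
For perceptrons of any depth, the limit of the LR statistic is the supremum of the $\chi^2$ field of scores when consecutive layers hold at most two redundant units. With three, clusters of units can fit the noise in directions that the same number of silent units cannot reach. The two-sided bound, the order of the tail and the bootstrap test hold at all widths.

We have not found a closed form of the limit for deep networks of arbitrary width. For one hidden layer, the smallest $m$ for which $\cC_m\ne\cJ_m$ can occur lies between $3$ and $14$, and we do not know its value.

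\section{Appendix: Proofs of the theorems}
\subsection{Normal form and convergence}\label{s:conv}
For functions on $\R^d$, the notation $f_n=O(\eta_n)$ means that $|f_n(x)|\le C\eta_n(1+|x|)^N$ for some fixed $C$ and $N$. We write $o(\eta_n)$ if $C$ can be replaced by $C_n\to0$. Unless $L^2$ is mentioned, $f_n\to f$ means $f_n-f=o(1)$. By H-1 this implies convergence in $L^2$.

Let $B\subset\R^p$ be a compact box. Call $G(\theta,x)$ \emph{tame} if it is real analytic on $O\times\R^d$ for some open set $O\supset B$, and if $G$ and each of its derivatives in $\theta$ are bounded on $B$ by a polynomial in $|x|$. The $h_{\ell j}$ and $z_{\ell j}$ are tame, and so are polynomials in them with coefficients analytic in $\theta$. The next lemma is a version of Watanabe's normal form \cite{W}.

\begin{lemma}\label{nf}
Let $G$ be tame and not identically zero. There are points $x^1,\dots,x^s$ and finitely many analytic maps $\pi:[0,1]^p\to B$, whose images cover $B$, such that for each of them
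\[
G(\pi(u),x)=u^\kappa a(u,x).
\]
Here $u^\kappa$ is a monomial, $a$ is analytic, $\sum_ia(u,x^i)^2>0$ for all $u$, and $|a|+|\nabla_ua|\le C(1+|x|)^N$.
\end{lemma}

\paragraph{Proof.}
The ring of functions analytic near a compact semianalytic set is Noetherian \cite{Fr}. So finitely many functions $G(\cdot,x^i)$ generate the same ideal as all the $G(\cdot,x)$. With $K=\sum_iG(\cdot,x^i)^2$ we get $|G(\cdot,x)|\le C_xK^{1/2}$ on $B$.

By Hironaka's theorem (see \cite{BM}), a nonzero analytic function becomes locally a monomial times a nonvanishing function after composition with a suitable proper surjective analytic map from a manifold of the same dimension. Apply this to the product of $K$ and the affine functions defining the faces of $B$. Each factor then has this form. Cover the preimage of $B$ by finitely many coordinate cubes, and keep the closed orthants that are mapped into $B$. This gives the maps $\pi$, with $K\circ\pi$ equal to $u^{2\kappa}$ times a positive function.

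Now $|G(\pi(u),x)|\le C'_xu^\kappa$. Taylor's formula in each $u_i$ shows that $G(\pi(u),x)=u^\kappa a(u,x)$, where $\kappa!\,a(u,x)$ is the average of $\partial^\kappa_u\{G(\pi(\cdot),x)\}$ at the points $(t_1u_1,\dots,t_pu_p)$, for a fixed probability measure on $t\in[0,1]^p$. The properties of $a$ follow. \done

\medskip
A nonzero analytic function has positive norm, so $\|a(u,\cdot)\|$ is bounded below. We obtain two facts.
\begin{description}
\item[(N1)] $\|G(\theta,\cdot)\|\le C\max_i|G(\theta,x^i)|$ and $|G(\theta,x)|\le C(1+|x|)^N\|G(\theta,\cdot)\|$.
\item[(N2)] If $\|G(\theta_n,\cdot)\|/\eta_n$ is bounded, then $G(\theta_n,\cdot)/\eta_n$ converges along a subsequence.
\end{description}

\paragraph{Proof of Theorem \ref{general}(a).}
Apply the lemma to $G=F_\theta-F_0$ on $\Theta_k$, and let $u$ range over the disjoint union of the cubes. Put $r(u)=\|G(\pi(u),\cdot)\|$ and $s_u=a(u,\cdot)/\|a(u,\cdot)\|$. Then
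\begin{equation}\label{lr}
2\lambda_n^k=\max_u\left\{2\sqrt n\,r(u)Z_n(u)-n\,r(u)^2q_n(u)\right\},
\end{equation}
where $Z_n(u)=n^{-1/2}\sum_i\varepsilon_is_u(X_i)$ and $q_n(u)=n^{-1}\sum_is_u(X_i)^2$. The functions $s_u(x)$ are Lipschitz in $u$, with a constant polynomial in $|x|$. So for almost every input sequence, $q_n\to1$ uniformly. By Kolmogorov's criterion, the conditionally Gaussian process $Z_n$ converges in law, for the uniform norm, to the continuous process $W_{s_u}$. This holds jointly for finitely many architectures.

Suppose that $Z_n\to Z$ and $q_n\to1$ uniformly, with $Z$ continuous. The maximum in (\ref{lr}) is nonnegative, so a maximizer has $\sqrt n\,r(u)\le2|Z_n(u)|/q_n(u)$. The upper limit of (\ref{lr}) is therefore at most $\max_{r(u)=0}\max(Z(u),0)^2$. Conversely, if $r(u)=0$, then $r$ takes every small positive value near $u$. We can choose $u_n\to u$ with $\sqrt n\,r(u_n)=\max(Z(u),0)$, which gives the matching lower limit. The same remark and compactness show that $\{s_u:r(u)=0\}$ is the unit sphere of $\cC_m$. The extended continuous mapping theorem concludes. \done

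\subsection{Reparameterization}
Let $\theta^*\in\Theta_k$ realize $F_0$, where $k$ is any architecture with $L$ hidden layers. Changing the sign of the bias and of all incoming and outgoing weights of a unit preserves $\Theta_k$ and $F_\theta$. So we may assume that no two nonconstant pre-activations of the same layer, in $\theta^*$ or $\theta^0$, are opposite.

Call a unit \emph{constant} if its pre-activation $h^*_{\ell j}$ at $\theta^*$ is constant. The other units of a layer form \emph{groups}, according to the function $h^*_{\ell j}$. The \emph{true groups} are
\[
J_{\ell i}=\{j:h^*_{\ell j}=h^0_{\ell i}\}.
\]
The output and each input count as true groups with one member. We replace each true group by a weighted mean and control its moments. For one hidden layer, such moments appear in the work of Aoyagi and Watanabe \cite{AW}.

\begin{lemma}\label{mom}
Every $J_{\ell i}$ is nonempty. There are functions $\alpha_{\ell j}(\theta)$, analytic near $\theta^*$ and summing to one over each $J_{\ell i}$, with the following property. Put
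\[
\bar h_{\ell i}=\sum_{j\in J_{\ell i}}\alpha_{\ell j}h_{\ell j},\qquad \bar w_{\ell ij'}=\sum_{j\in J_{\ell i}}\alpha_{\ell j}w_{\ell jj'}.
\]
If $\theta_n\to\theta^*$ in $\Theta_k$ and $\|F_{\theta_n}-F_0\|=O(\eta_n)$, then at $\theta_n$, for $1\le\ell\le L$ and $r\ge1$,
\begin{equation}\label{moments}
\sum_{j\in J_{\ell i}}\alpha_{\ell j}(h_{\ell j}-h^0_{\ell i})^r=O(\eta_n),\qquad
\sum_{j\in J_{\ell i}}\bar w_{\ell+1,i'j}=w^0_{\ell+1,i'i}+O(\eta_n).
\end{equation}
In layer $L$, the $\alpha_{Lj}$ are the output weights divided by their sum over the group.
\end{lemma}

\paragraph{Proof.}
Let $\mathcal O$ be the ring of analytic germs at $\theta^*$ and $\mathfrak m$ its maximal ideal. Let $I\subset\mathfrak m$ be generated by the germs $F_\theta(x)-F_0(x)$, $x\in\R^d$. Write $G\equiv0$ if $G(\cdot,x)\in I$ for every $x$. We have $\bar h_{L+1,1}\equiv h^0_{L+1,1}$, and we descend through the layers.

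Assume that $\bar h_{\ell+1,i'}\equiv h^0_{\ell+1,i'}$ for all $i'$. Fix $i'$ and write $\bar h_{\ell+1,i'}=c_0+\sum_jc_jz_{\ell j}$, where $c_0\in\mathcal O$ and $c_j=\bar w_{\ell+1,i'j}$. Let $\Xi$ be a linear form on $\mathcal O$ that vanishes on $I+\mathfrak m^N$. It is a finite combination of derivatives at $\theta^*$. Expanding $\phi$ around $h^*_{\ell j}$ gives an identity of functions of $x$:
\[
\Xi(c_0)+\sum_j\sum_{r<N}\frac{\phi^{(r)}(h^*_{\ell j})}{r!}\,\Xi\big(c_j(h_{\ell j}-h^*_{\ell j})^r\big)=\Xi(1)\,h^0_{\ell+1,i'} .
\]
Consider the network formed by $\theta^*$ and $\theta^0$ side by side. Since $\phi'=1-\phi^2$, every derivative of $h_{\ell j}$ in $\theta$, taken at $\theta^*$, belongs to its algebra $\cA_{\ell-1}$. So do the coefficients $\Xi(\cdots)$, and so does the whole contribution of the constant units. By Proposition \ref{indep} we may equate the coefficients of $\phi^{(r)}(h^0_{\ell i})$ on the two sides. This holds for all $\Xi$ and $N$, and $\bigcap_N(I+\mathfrak m^N)=I$ by Krull's intersection theorem. Hence
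\[
\sum_{j\in J_{\ell i}}c_j\equiv w^0_{\ell+1,i'i},\qquad\sum_{j\in J_{\ell i}}c_j(h_{\ell j}-h^0_{\ell i})^r\equiv0\quad(r\ge1).
\]
Given $i$, choose $i'$ with $w^0_{\ell+1,i'i}\ne0$. The first sum is then nonzero at $\theta^*$, so $J_{\ell i}$ is nonempty. Let $\alpha_{\ell j}$ be $c_j$ divided by this sum. The case $r=1$ gives $\bar h_{\ell i}\equiv h^0_{\ell i}$, which continues the descent.

Finally, let $G\equiv0$ be tame on a small box around $\theta^*$. Each of the finitely many germs $G(\cdot,x^i)$ is a finite combination of generators of $I$. By (N1) for $F_\theta-F_0$, it is $O(\eta_n)$ at $\theta_n$. By (N1) for $G$, we get $G(\theta_n,\cdot)=O(\eta_n)$. \done

\medskip
We shall use the following expansion. If $\Delta_1,\dots,\Delta_N\to0$, then for any coefficients $a_j$,
\begin{equation}\label{herm}
\sum_{j=1}^Na_j\phi(h+\Delta_j)=\phi(h)\sum_ja_j+\sum_{r=1}^N\Big(\frac{\phi^{(r)}(h)}{r!}+o(1)\Big)\sum_ja_j\Delta_j^r .
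\end{equation}
To see this, fix $x$ and replace $y\mapsto\phi(h+y)$ by its Hermite interpolation polynomial at $0,\Delta_1,\dots,\Delta_N$. Newton's formula gives the stated coefficients, because every derivative of $\phi$ is bounded.

\subsection{The index set for arbitrary widths}
For $S\in\cC_m$ we always choose $\theta_n\to\theta^*$ and $\eta=\eta_n$ with $(F_{\theta_n}-F_0)/\eta\to S$. We pass to subsequences freely. Unmarked weights and units are those of $\theta_n$.

\paragraph{Proof of Theorem \ref{general}(b).}
By Proposition \ref{indep}, the function $h^*_{\ell j}$ determines the bias of unit $j$ and the total weight that it receives from each group of layer $\ell-1$. For $j\in J_{\ell i}$, the bias is $b^0_{\ell i}$, the total weight from $J_{\ell-1,i'}$ is $w^0_{\ell ii'}$, and the total weight from any other group is zero.

Let $\dot\theta^0$ be a direction at $\theta^0$, and let $\tau\in T$ be the derivative of $F$ along it. Define a direction $\dot\theta$ at $\theta^*$ as follows. For each $j\in J_{\ell i}$, move its bias at speed $\dot b^0_{\ell i}$, and move one of its weights from each $J_{\ell-1,i'}$ at speed $\dot w^0_{\ell ii'}$. Since $|w^0_{\ell ii'}|<M$, this weight can be chosen to have room in the required direction.

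By induction on the layer, along $\theta^*+t\dot\theta$ the constant units stay constant, the members of a group stay equal, and the true groups compute the units of $\theta^0+t\dot\theta^0$. So the derivative of $F$ along $\dot\theta$ is $\tau$. For large $n$ the parameters $\theta_n+\eta\dot\theta$ lie in $\Theta_k$, and they yield the limit $S+\tau$. Thus $\cC_m$ is the orthogonal sum of $T$ and $\cC_m\cap T^\perp$, and $\Lambda$ splits accordingly. \done

\paragraph{Proof of Theorem \ref{general}(c).}
At $\omega\in\Omega_m$, the derivatives with respect to the biases and incoming weights of silent units vanish. All other coordinates lie in $(-M,M)$. Hence $T_\omega\subset\cC_m$, and $\cJ_m\subset\cC_m$.

Now let $S\in\cC_m$. Call a unit \emph{lone} if it is the only member of a true group. Define, layer by layer,
\[
\tilde h_{\ell j}=b_{\ell j}+\sum_{j'}w_{\ell jj'}[\tilde z_{\ell-1,j'}],\qquad
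\tilde z_{\ell j}=\begin{cases}z^0_{\ell i}&\text{if }J_{\ell i}=\{j\},\\ \phi(\tilde h_{\ell j})&\text{if $j$ is not lone.}\end{cases}
\]
At most $\min(m_\ell,k^0_\ell)$ true groups of layer $\ell$ have several members, so at most $m'_\ell$ units are not lone. Their outputs $\tilde z_{\ell j}$ are therefore outputs of silent units of some $\omega_n\in\Omega_{m'}$. Set $v_{\ell i}=\tilde h_{\ell j}-h^0_{\ell i}$ if $J_{\ell i}=\{j\}$, and $v_{\ell i}=0$ otherwise. Then $v_{\ell i}\in V_{\ell-1}(\omega_n)$.

We claim that there are linear maps $E_\ell$ on $V_\ell(\theta^*)$, depending on $n$, which vanish on constants, take values $O(\eta)$, and satisfy
\[
z_{\ell j}-\tilde z_{\ell j}=E_\ell z^*_{\ell j}+o(\eta).
\]
Take $E_0=0$. Given $E_{\ell-1}$, we have $h_{\ell j}-\tilde h_{\ell j}=[E_{\ell-1}h^*_{\ell j}]+o(\eta)$. Put $e_{\ell i}=v_{\ell i}+[E_{\ell-1}h^0_{\ell i}]$. For a lone unit, $h_{\ell j}-h^0_{\ell i}=e_{\ell i}+o(\eta)$, and this is $O(\eta)$ by (\ref{moments}). Define
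\[
E_\ell z^0_{\ell i}=\phi'(h^0_{\ell i})e_{\ell i},\qquad E_\ell\phi(h^*)=\phi'(h^*)[E_{\ell-1}h^*],
\]
where $h^*$ runs over the pre-activations of the groups that are not true. By Proposition \ref{indep} this defines $E_\ell$ on a basis. The mean value theorem gives the claim for every unit, including the constant ones, for which $E_{\ell-1}h^*_{\ell j}=0$.

The $e_{\ell i}$ satisfy the recursion (\ref{bp}), up to constants that can be absorbed in the $v_{\ell i}$. So $e_{L+1,1}\in T_{\omega_n}$. Since $F_{\theta_n}-F_0=e_{L+1,1}+o(\eta)$, we conclude that $S\in\cJ_{m'}$. \done

\paragraph{Proof of Theorem \ref{general}(d).}
Let $p=p(k)$, and let $\bar\Phi$ be the standard normal tail. For large $v$, $\PP(\chi^2_p>v^2)$ has order $v^{p-1}\bar\Phi(v)$.

The unit sphere of $\cC_m$ is a Lipschitz image of finitely many $(p-1)$-dimensional faces of cubes. Its covering numbers at radius $t$ are thus $O(t^{-(p-1)})$. For a Gaussian process with unit variance and such covering numbers, the supremum exceeds $v$ with probability $O(v^{p-1}\bar\Phi(v))$ \cite[Theorem 2.4]{Ta}.

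By Corollary \ref{imm}, this sphere contains a bi-Lipschitz image of a $(p-1)$-dimensional cube. For unit vectors $S$ and $S'$,
\[
\PP(W_S>v,\ W_{S'}>v)\le\PP(W_{S+S'}>2v)\le\bar\Phi(v)\,e^{-v^2\|S-S'\|^2/8}.
\]
Bonferroni's inequality on a grid of mesh $A/v$, with $A$ a large constant, gives a lower bound of order $v^{p-1}\bar\Phi(v)$. Bounded values of $v$ are covered by monotonicity. \done

\paragraph{Proof of Theorem \ref{shallow}.}
Take an element of $\cC_m$, and let $N_i=|J_{1i}|$. By (\ref{moments}), the moments of the $i$th true group divided by $\eta$ converge along a subsequence to some $\mu_i\in\mathcal M_{N_i}(a_i^0)$. By (\ref{herm}), this group contributes $\sum_r\phi^{(r)}(h_i^0)\mu_{ir}/r!$. What remains of $(F_{\theta_n}-F_0)/\eta$ is a constant plus a combination of the other $s$ units, so its limit is in $\cJ_s$.

Conversely, by the curve selection lemma for semialgebraic sets \cite[Theorem 2.5.5]{BCR}, each $\mu_i$ is reached along a continuous curve on which $\eta$ takes every small positive value. We may therefore use the same $\eta$ for all $i$. Add $s$ fixed units with output weights proportional to $\eta$, and apply (\ref{herm}). Since $\cC_m$ is closed and invariant under $T$, it contains all the stated functions. \done

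\subsection{The index set for few redundant units}
We prove Theorem \ref{main}(a). Let $S\in\cC_m$. After a perturbation of size $o(\eta)$ we may assume that $\theta_n$ is irreducible. Its pre-activations in a layer are then distinct and nonconstant.

\paragraph{Reduction to single layers.}
Put $\bar z_{\ell i}=\sum_{j\in J_{\ell i}}\alpha_{\ell j}z_{\ell j}$, with $\bar z_{0i}=x_i$. By (\ref{moments}), (\ref{herm}) and (N2), we may assume that $(\bar h_{\ell i}-h^0_{\ell i})/\eta\to e_{\ell i}$ and that $(\bar z_{\ell i}-\phi(\bar h_{\ell i}))/\eta$ converges to
\begin{equation}\label{R}
R_{\ell i}=\sum_{r=2}^{|J_{\ell i}|}\frac{\phi^{(r)}(h^0_{\ell i})}{r!}\,\lim\frac1\eta\sum_{j\in J_{\ell i}}\alpha_{\ell j}(h_{\ell j}-\bar h_{\ell i})^r .
\end{equation}
Thus $(\bar z_{\ell i}-z^0_{\ell i})/\eta\to\phi'(h^0_{\ell i})e_{\ell i}+R_{\ell i}$. The function
\begin{equation}\label{v}
\frac1\eta\Big(\bar h_{\ell+1,i'}-h^0_{\ell+1,i'}-\sum_iw^0_{\ell+1,i'i}(\bar z_{\ell i}-z^0_{\ell i})\Big)
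\end{equation}
belongs to $V_\ell(\theta_n)$ and has a limit $v_{\ell+1,i'}$. By (\ref{bp}),
\[
S=\sum_{\ell,i}\delta_{\ell i}v_{\ell i}+\sum_{\ell\le L,\,i}\rho_{\ell i}R_{\ell i}.
\]
The space $T_\omega$ contains $\rho_{\ell i}V_\ell(\omega)$ and $\rho_{\ell i}\phi'(h^0_{\ell i})V_{\ell-1}(\omega)$. So it suffices to construct a sequence $\omega_\nu\in\Omega_m$ such that, for each $\ell$:
\begin{description}
\item[(A)] every $v_{\ell+1,i'}$ is a limit of elements of $V_\ell(\omega_\nu)$;
\item[(B)] every $R_{\ell i}$ is a limit of elements of $V_\ell(\omega_\nu)+\phi'(h^0_{\ell i})V_{\ell-1}(\omega_\nu)$.
\end{description}
We build $\omega_\nu$ from the first layer upwards.

\paragraph{Layers with two constant units.}
Here $m_\ell=2$ and $m_{\ell-1}=m_{\ell+1}=0$. All true groups of these three layers have one member, so $R_{\ell i}=0$. The bracket in (\ref{v}) is a constant, plus a combination of the lone units with coefficients $O(\eta)$ by (\ref{moments}), plus a bounded combination of the two constant units. Replacing the lone units by the true ones costs $o(\eta)$. The incoming weights of the constant units tend to zero, and their inputs differ from the true ones by $O(\eta)$. Feeding them the true inputs therefore also costs $o(\eta)$. Take these two units of $\theta_\nu$, so modified, as the silent units of $\omega_\nu$. Then (A) holds.

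\paragraph{Other layers.}
For the other layers we prove (B) together with three statements:
\begin{description}
\item[(P1)] a basis of $V_\ell(\theta_n)$ converges to a basis of a space $U_\ell$ of the same dimension, contained in the algebra $\cA_\ell$ of $\theta^*$;
\item[(P2)] every element of $U_\ell$ is a limit of elements of $V_\ell(\omega_\nu)$;
\item[(P3)] up to their order, the outputs of layer $\ell$ of $\omega_\nu$ converge to those of $\theta^*$.
\end{description}
By (P1), a sequence in $V_\ell(\theta_n)$ that is bounded in $L^2$ has a subsequence converging to an element of $U_\ell$. So (P1) and (P2) imply (A).

If $m_\ell=0$, everything holds with $U_\ell=V_\ell(\theta^0)$. Otherwise $m_{\ell-1}\le1$, and (P1)--(P3) are available for layer $\ell-1$. For $g\in U_{\ell-1}$, let $g^\nu\in V_{\ell-1}(\omega_\nu)$ tend to $g$.

Consider a group of layer $\ell$, with pre-activations $h_1,\dots,h_N\to h$ and outputs $z_1,\dots,z_N$. We have $N\le3$, and $N=3$ only for a true group. For a true group, let $h^\nu=h$ be the true unit. For any other group, take the bias and incoming weights of one member at $\theta^*$, multiply them by $1-1/\nu$, and apply them to layer $\ell-1$ of $\omega_\nu$. This gives $h^\nu\to h$ by (P3). In both cases the coefficients of $h^\nu$ lie in $(-M,M)$. The perturbations below are thus admissible if $t=t_\nu$ tends to zero fast enough.

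\medskip\noindent\emph{Case $N=1$.}
We have $z_1\to\phi(h)$, and $R=0$ if the group is true. In $\omega_\nu$ use the pre-activation $h^\nu$.

\medskip\noindent\emph{Case $N=2$.}
Write $h_2=h_1+sg_n$, with $\|g_n\|=1$ and $g_n\to g\in U_{\ell-1}$. Then $z_1\to\phi(h)$ and $(z_2-z_1)/s\to\phi'(h)g$. If the group is true, (\ref{R}) shows that $R$ is a multiple of $\phi''(h)g^2$. In $\omega_\nu$ use $h^\nu$ and $h^\nu+tg^\nu$. Their difference quotient tends to $\phi'(h)g$, and (B) follows from
\begin{equation}\label{second}
2t^{-2}\big(\phi(h+tg^\nu)-\phi(h)-t\phi'(h)g^\nu\big)\to\phi''(h)g^2 .
\end{equation}

\medskip\noindent\emph{Case $N=3$.}
Number the units so that $s=\|h_2-h_1\|$ is the largest of the three distances. Since $\dim V_{\ell-1}(\theta_n)\ge2$, we can write
\[
h_2=h_1+sg_n,\qquad h_3=h_1+\gamma sg_n+s'f_n,\qquad0<\gamma<1,\quad s'\ge0,
\]
with $(g_n,f_n)$ orthonormal in $V_{\ell-1}(\theta_n)$ and converging to $(g,f)$. As before we obtain the limits $\phi(h)$ and $\phi'(h)g$. Let $\sigma=s'+\gamma(1-\gamma)s^2$, let $A=\lim s'/\sigma$, and let $B=1-A$. Taylor's formula gives a third limit,
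\begin{equation}\label{third}
\sigma^{-1}\big(z_3-(1-\gamma)z_1-\gamma z_2\big)\to A\phi'(h)f-\tfrac12B\phi''(h)g^2 .
\end{equation}

To compute $R$, write $h_j-\bar h=\xi_jg_n+\zeta_jf_n$. The monomials in $(g,f)$ of a fixed degree are linearly independent. Indeed, a binary form is a product of complex linear forms, and a product of nonzero analytic functions is nonzero. By (\ref{moments}) we may therefore assume that
\[
\mu(P)=\lim\eta^{-1}\sum_j\alpha_jP(\xi_j,\zeta_j)
\]
exists for every polynomial $P(\xi,\zeta)$ of degree at most three without constant term. The polynomials
\[
(\zeta-\zeta_1)(\zeta-\zeta_3),\quad(\zeta-\zeta_1)(\xi-\xi_3),\quad
\frac{s'(\xi-\xi_1)(\xi-\xi_2)+\gamma(1-\gamma)s^2(\zeta-\zeta_1)}\sigma
\]
vanish at the three points $(\xi_j,\zeta_j)$. They converge to $\zeta^2$, $\xi\zeta$ and $A\xi^2+B\zeta$. Multiplying them by $\xi$ or $\zeta$ and passing to the limit gives
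\[
\mu(\zeta^3)=\mu(\xi\zeta^2)=\mu(\xi^2\zeta)=0,\qquad A\mu(\xi^3)+B\mu(\xi\zeta)=0,\qquad B\mu(\zeta^2)=0.
\]

If $B=0$, then $\mu$ vanishes on cubic forms, and $R$ is $\phi''(h)$ times a quadratic form in $(g,f)$. Diagonalizing it gives $R=\phi''(h)(c\hat g^2+c'\hat f^2)$, where $(\hat g,\hat f)$ is a basis of $\mathrm{span}(g,f)$. In $\omega_\nu$ use $h$, $h+t\hat g^\nu$ and $h+t\hat f^\nu$. Difference quotients give $\phi'(h)g$ and $\phi'(h)f$, and (\ref{second}) gives (B).

If $B\ne0$, put $\kappa=-A/B$ and $\psi(y)=\phi(h+yg+\kappa y^2f)$. Then
\[
\psi''(0)=\phi''(h)g^2+2\kappa\phi'(h)f,\qquad\psi'''(0)=\phi'''(h)g^3+6\kappa\phi''(h)gf .
\]
The three limits found above are $\psi(0)$, $\psi'(0)$ and $-\frac12B\psi''(0)$, and
\[
R=\tfrac12\mu(\xi^2)\big(\psi''(0)-2\kappa\phi'(h)f\big)+\tfrac16\mu(\xi^3)\psi'''(0).
\]
In $\omega_\nu$ use $h$ and $h\pm tg^\nu+\kappa t^2f^\nu$, and call the last two outputs $z_\pm$. Central differences give $\psi'(0)$ and $\psi''(0)$. Moreover $3t^{-3}(z_+-z_--2t\phi'(h)g^\nu)\to\psi'''(0)$, which gives (B).

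\medskip\noindent\emph{A single constant unit.}
Its pre-activation is $b+sg_n$, with $s\to0$, $g_n(0)=0$, $\|g_n\|=1$ and $g_n\to g$. Its output $z$ satisfies $(z-\phi(b))/(s\phi'(b))\to g$, a nonconstant element of $\cA_{\ell-1}$. In $\omega_\nu$ use $b^*+t[g^\nu]$, which yields the same limit.

\medskip
By Proposition \ref{indep}, the limits listed for all the units of the layer are linearly independent, together with $1$. This proves (P1). The constructions prove (P2), (P3) and (B), and they use exactly $m_\ell$ silent units. Hence $S\in\cJ_m$. \done

\subsection{Limit scores that silent units do not reach}
We prove Theorem \ref{main}(b). Only the last hidden layer has redundant units, and we now write $m$ for their number. Let $V=V_{L-1}(\theta^0)$, and let $V^r$ be the span of the products of $r$ elements of $V$. For $\alpha_0,\dots,\alpha_m\in\R$ and $\Delta_0,\dots,\Delta_m\in V$, define
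\[
\Psi(\alpha,\Delta)=\Big(\sum_j\alpha_j\Delta_j^r\Big)_{0\le r\le3}\in\R\times V\times V^2\times V^3 .
\]

\begin{lemma}
Suppose that $\dim V^2+\dim V^3=m(1+\dim V)$. Suppose also that $\Psi$ has a surjective differential at a point where all $|\alpha_j|\le1$ and $\Psi=(1,0,0,C_0)$ for some $C_0$. Then $\Lambda(\cC_m)>\Lambda(\cJ_m)$ with positive probability.
\end{lemma}

\paragraph{Proof.}
Let $h$ be a true pre-activation of layer $L$, with output weight $a^0$. Fix $Q\in V^2$ and $C\in V^3$ close to $C_0$, with $(Q,C)\ne0$. For small $t>0$ we can solve $\Psi(\alpha,\Delta)=(1,0,tQ,C)$ near the given point, with $|a^0\alpha_j|<M$. As $t\to0$,
\begin{equation}\label{cluster}
t^{-3}\Big(\sum_j\alpha_j\phi(h+t\Delta_j)-\phi(h)\Big)\to S:=\tfrac12\phi''(h)Q+\tfrac16\phi'''(h)C .
\end{equation}
Replacing the true unit by these $m+1$ units shows that $a^0S\in\cC_m$.

Suppose that $S\in\cJ_m$. Then $S$ is an $L^2$ limit of functions $\tau_n+\sum_{j=1}^mc_j\phi(h+\Delta'_j)$, where $\tau_n\in T$, and where $c_j$ and $\Delta'_j\in V$ depend on $n$. After extraction and sign changes, each $h+\Delta'_j$ has a limit other than $-h$. Let $J$ be the set of $j$ with $\Delta'_j\to0$. We claim that
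\begin{equation}\label{QC}
\sum_{j\in J}c_j(\Delta'_j)^2\to Q,\qquad\sum_{j\in J}c_j(\Delta'_j)^3\to C .
\end{equation}

Subtract the left side of (\ref{cluster}), with $t=1/n$, from these functions. The difference tends to zero in $L^2$. It is the derivative of $F$ along some $\dot\theta_n$ at a parameter $\omega_n$ with $2m+1$ silent units. Here $\dot\theta_n$ fixes the biases and incoming weights of the silent units, and moves their output weights at speeds $c_j$ and $-t^{-3}\alpha_j$. Choose $\eta_n\to0$ with $\eta_n|\dot\theta_n|^2\to0$, and put $\theta_n=\omega_n+\eta_n\dot\theta_n$. Then $\|F_{\theta_n}-F_0\|=o(\eta_n)$, and each pre-activation has moved by $O(\eta_n|\dot\theta_n|)$. Apply Lemma \ref{mom} to the group of $h$, with $r=2$ and $r=3$. The true unit contributes $o(\eta_n)$ to these moments. After division by $\eta_n$ we obtain
\[
\sum_{j\in J}c_j(\Delta'_j)^r-t^{r-3}\sum_j\alpha_j\Delta_j^r\to0,
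\]
which is (\ref{QC}).

Let $Z$ be the set of triples $(\Delta',\sum_jc_j(\Delta'_j)^2,\sum_jc_j(\Delta'_j)^3)$, where $c\in\R^m$ and $\Delta'$ is a nonzero $m$-tuple of elements of $V$. It is semialgebraic, of dimension at most $m(1+\dim V)$. By (\ref{QC}), with the terms outside $J$ set to zero, $(0,Q,C)\in\bar Z\setminus Z$. A nonempty semialgebraic set satisfies $\dim(\bar Z\setminus Z)<\dim Z$ \cite[Proposition 2.8.13]{BCR}. But $(Q,C)$ ranges over an open set of dimension $m(1+\dim V)$. So $a^0S\notin\cJ_m$ for some $(Q,C)$.

Let $S_1$ be a unit vector of $\cC_m\setminus\cJ_m$. Its inner products with the unit vectors of the closed cone $\cJ_m$ are bounded by a constant less than one. If $W$ is shifted by a large multiple of $\langle S_1,\cdot\rangle$, then $\Lambda(\cC_m)>\Lambda(\cJ_m)$ with positive probability. By the Cameron--Martin theorem, the same is true without the shift. \done

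\medskip
To check surjectivity, let $\hat V=\R s\oplus V$, where $s$ is a new indeterminate, and put $l_j=s+\Delta_j$. In the symmetric algebra of $\hat V$,
\[
\sum_j\alpha_jl_j^3=\sum_{r=0}^3\binom3rs^{3-r}\sum_j\alpha_j\Delta_j^r .
\]
So $\Psi$ is this map followed by a linear surjection $\mathrm{Sym}^3\hat V\to\R\times V\times V^2\times V^3$, which evaluates formal products as functions. If no $\alpha_j$ vanishes, the differential of the first map has image $\sum_jl_j^2\hat V$.

\paragraph{Two hidden layers and three redundant units.}
The first layer consists of $\phi(wx+b_1)$ and $\phi(wx+b_2)$, with $b_1\ne b_2$. Put $y=e^{2wx}$. Then $V$ is the space of polynomials of degree at most two in $y$, divided by $(1+e^{2b_1}y)(1+e^{2b_2}y)$. Hence $\dim V^r=2r+1$, and $5+7=3\cdot4$ as required.

Let $g_1,g_2,g_3\in V$ have numerators $1-y^2$, $2y$ and $1+y^2$. The formal quadric $q=g_1^2+g_2^2-g_3^2$ vanishes as a function. Take $\alpha_0=-\frac12$, $\Delta_0=3g_3$, and
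\[
\alpha_j=\tfrac12,\qquad\Delta_j=g_3+2g_1\cos\tfrac{2\pi j}3+2g_2\sin\tfrac{2\pi j}3\qquad(j=1,2,3).
\]
Then $\sum_j\alpha_jl_j=s$ and $\sum_j\alpha_jl_j^2=s^2+3q$, so $\Psi$ has the form $(1,0,0,C_0)$.

The kernel of the evaluation contains $q\hat V$. It is thus enough to show that $q$ and the $l_j^2$ generate all cubics. The $u_j=\alpha_jl_j$ form a basis of $\hat V$, and the ideal contains the $u_j^2$ and $s^2=(\sum_ju_j)^2$. Modulo the $u_j^2$, the product $u_is^2$ is twice the sum of the three square-free cubic monomials that contain $u_i$. The $4\times4$ matrix with zeros on the diagonal and ones elsewhere is invertible. So the ideal contains all four square-free cubic monomials, and hence all cubics.

\paragraph{One hidden layer and fourteen redundant units.}
Now $V$ is the space of affine functions on $\R^6$. We have $\dim V^2+\dim V^3=28+84=14\cdot8$.

Index a basis $(e_a)$ of $\R^8$ by $a\in\mathbb F_2^3$, and put $f_b=8^{-1/2}\sum_a(-1)^{a\cdot b}e_a$. In the symmetric algebra,
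\begin{equation}\label{had}
e_0^2=\sum_bf_b^2-\sum_{a\ne0}e_a^2 .
\end{equation}
Let $\sigma$ be the linear form with $\sigma(e_0)=1$ and $\sigma(e_a)=1/8$ for $a\ne0$. It takes values in $(0,1)$ at each of the fifteen vectors $v$ on the right of (\ref{had}). Identify $\hat V$ with $\R^8$ so that $s=e_0$ and $V=\ker\sigma$. Take $l_v=v/\sigma(v)$ and $\alpha_v=\pm\sigma(v)^2$, with the signs of (\ref{had}). Then $\sum_v\alpha_vl_v^2=s^2$, so $\Psi$ has the form $(1,0,0,C_0)$.

The ideal generated by the $l_v^2$ contains all the $e_a^2$, and also
\[
q_c=\sum_b(-1)^{b\cdot c}f_b^2=\sum_ae_ae_{a+c}.
\]
The seven nonzero vectors of $\mathbb F_2^3$ are the points of the Fano plane, whose lines are the triples with sum zero. For $y\in\mathbb F_2^3$ and $c\ne0$ we have, modulo the $e_a^2$,
\[
e_{y+c}\,q_c=2\sum_{\text{lines }D\ni c}\ \prod_{a\in D}e_{y+a}.
\]
The incidence matrix of the Fano plane is invertible, since its Gram matrix is twice the identity plus the all-ones matrix. So every product $\prod_{a\in D}e_{y+a}$ lies in the ideal. Every square-free cubic monomial has this form, with $y$ the sum of its three indices. The ideal therefore contains all cubics, and Theorem \ref{main}(b) is proved. \done

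\medskip
The last example has a background in algebraic geometry. Ciliberto and Russo \cite{CR} showed that the analogue of $\cJ_m$ for secant varieties is a component of the tangent cone. Our choice of dimensions was suggested by the smoothability of Gorenstein algebras with Hilbert function $(1,7,7,1)$ \cite{Be}. Neither result is used in the proof.

\end{document}
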